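# Bisimulation for Markov Decision Processes Through Complete Sets of Connectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferns, Precup and Knight showed that the bisimulation metric of a Markov decision process is induced by the functional expressions built from one modality per action and an infinite list of piecewise affine connectives. They asked how small such a family can be made. We determine all sets of continuous connectives that can replace their list: these are exactly the sets of nonexpansive connectives whose terms are dense in the nonexpansive maps. For finite sets of piecewise affine and real-analytic connectives that include negation, the condition becomes a finite test. It shows that the single connective $1-x+(x-y)^3/3$ suffices, whereas no finite set of piecewise affine or quadratic connectives does. We also show that, with discount factor $c$, the worst-case number of expressions needed for accuracy $\varepsilon$ is a tower of twos of height $\log_{1/c}(1/\varepsilon)+O(1)$, even when the expressions are sampled at random.

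## 1 Introduction

A bisimulation metric measures how far two states of a probabilistic system are from being behaviourally equivalent. Desharnais et al. [1] defined such metrics for labelled Markov processes through a real-valued modal logic, and van Breugel and Worrell [2] connected the logic with the Kantorovich metric. Ferns, Panangaden and Precup [3] constructed a fixed-point metric for Markov decision processes (MDPs) with continuous state spaces. The main theorem of Ferns, Precup and Knight [4] identifies it with the distance induced by a family of functional expressions, for every MDP on a standard Borel space.

Later work has enlarged the class of systems covered by such theorems. Luckhardt, Beohar and Kupke [5] treat analytic state spaces and countably many actions, and general coalgebraic versions are given in [6, 7, 8]. On the side of the connectives, these results give sufficient conditions. The standard choice consists of negation, lattice operations and infinitely many truncated shifts, to which other nonexpansive connectives may be added. This leaves open which connectives are necessary, and whether finitely many can be enough. The problems of finding minimal families, and of bounding the number of expressions that one must sample, are both raised in [4].

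We strengthen the main theorem of [4] in three ways.

1. We replace its sufficient condition on the connectives by a necessary and sufficient one. A set of continuous connectives induces the bisimulation metric on all MDPs if and only if the uniform limits of its terms are exactly the nonexpansive maps.
2. We make this criterion explicit for finite sets of piecewise affine and real-analytic connectives that include negation. As a consequence, one binary polynomial of degree three can replace all the connectives of [4], and neither its arity nor its degree can be lowered.
3. We determine how many expressions are needed to approximate the metric, up to an additive constant in the height of a tower of exponentials. The lower bound covers every choice of sampling distribution in the Monte Carlo method of [4].

Section 2 fixes notation and recalls the theorem of [4]. Section 3 builds up to our main result, Theorem 3. Section 4 contains the quantitative bounds, and Section 5 discusses related work and open problems.

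## 2 Background

Throughout, $c\in(0,1)$ is a fixed discount factor, $\|\cdot\|$ is the supremum norm, and $P(f)$ is the integral of $f$ against $P$.

### 2.1 Bisimulation Metrics

**Definition 1.** An *MDP* consists of a standard Borel space $S$, a finite nonempty set $A$ of actions and, for each $a\in A$, a Markov kernel $P_a$ on $S$ and a measurable reward $r_a:S\to[0,1]$. It is *finite* if $S$ is finite.

**Definition 2.** For a pseudometric $d\le 1$ on $S$, let $Lip(d)$ be the set of measurable $f:S\to[0,1]$ with $|f(x)-f(y)|\le d(x,y)$ for all $x,y$. The *Kantorovich metric* is
$$\mathfrak K(d)(P,Q)=\sup_{f\in Lip(d)}\big(P(f)-Q(f)\big).$$

The next statement comes from Theorem 3.12 of [3] and Corollary 3 of [4].

**Theorem 1.** *Every MDP carries a pseudometric $\rho:S\times S\to[0,1]$, its bisimulation metric, whose kernel is bisimilarity and which satisfies*
$$\rho(x,y)=\max_{a\in A}\Big((1-c)|r_a(x)-r_a(y)|+c\,\mathfrak K(\rho)(P_a(x),P_a(y))\Big).\tag{1}$$
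*On a finite MDP, no other pseudometric satisfies (1).*

We also use McShane's extension [9]. If $h\geq 0$ is 1-Lipschitz on a nonempty subset $X$ of a pseudometric space, then
$$\hat h(z)=\inf_{x\in X}\big(h(x)+d(z,x)\big)\tag{2}$$
is a 1-Lipschitz extension of $h$, and so is $\min(1,\hat h)$ if $h\le1$. Consequently, if a set of states of a finite MDP is closed under transitions, the restriction of $\rho$ to it is the bisimulation metric of the smaller MDP.

### 2.2 Connectives and Functional Expressions

**Definition 3.** A *connective* is a continuous map $\omega:[0,1]^n\to[0,1]$, where $n\ge0$. It is *nonexpansive* if $|\omega(x)-\omega(y)|\le\|x-y\|$ for all $x,y$. We write $\mathcal N$ for the set of nonexpansive connectives.

Given a set $\Omega$ of connectives, an *$\Omega$-term* is built from variables, the constant $0$ and members of $\Omega$. We write $[\Omega]$ for the set of uniform limits of $\Omega$-terms, and call $\Omega$ *complete* if $[\Omega]=\mathcal N$.

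The set $[\Omega]$ is closed under composition and uniform limits, and it lies in $\mathcal N$ whenever $\Omega$ does. A smooth connective is nonexpansive exactly when $\sum_i|\partial_i\omega|\le1$ on the cube.

**Definition 4.** The family $\mathcal F_c(\Omega)$ of *functional expressions* is given by
$$f::=\mathbf 0\mid\langle a\rangle f\mid\omega(f,\dots,f)\qquad(a\in A,\ \omega\in\Omega).$$
On an MDP, $\mathbf 0$ and the connectives are interpreted pointwise, and
$$\langle a\rangle f(s)=(1-c)\,r_a(s)+c\,P_a(s)(f).$$
A family $\mathcal G$ *induces* the pseudometric $\mathcal G(x,y)=\sup_{f\in\mathcal G}|f(x)-f(y)|$ on states, and the pseudometric $\sup_{f\in\mathcal G}|P(f)-Q(f)|$ on probability measures.

The factor $1-c$ is missing from Definition 15 of [4], but is used in the proof of Theorem 10 there.

Put $x\oplus q=\min(x+q,1)$ and $x\ominus q=\max(x-q,0)$. The connectives of [4] are
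$$\Omega_0=\{1-x,\ \max(x,y)\}\cup\{x\oplus q: q\in\mathbb Q\cap[0,1]\},$$
and the main theorem of that paper, its Corollary 4, reads as follows. We shall recover it as a special case.

**Theorem 2.** *On every MDP, each family $\mathcal G$ with $\mathcal F_c(\Omega_0)\subseteq\mathcal G\subseteq Lip(\mathcal F_c(\Omega_0))$ induces $\rho$.*

The relevant property of $\Omega_0$ is a standard lattice approximation, as in [2].

**Lemma 1.** *$\Omega_0$ is complete.*

*Proof.* Rational constants, $\min$ and $x\ominus q$ for rational $q$ are terms. Hence so is $|x-q|=\max(x\ominus q,(1-x)\ominus(1-q))$. Let $h\in\mathcal N$ and let $\Gamma$ be a finite $\delta$-dense set of rational points of the cube. For $z\in\Gamma$ choose a rational $q_z\in[0,1]$ with $h(z)\le q_z\le h(z)+\delta$. The term $\min_{z\in\Gamma}(\|x-z\|\oplus q_z)$ lies between $h$ and $h+3\delta$. ∎

## 3 Families of Functional Expressions Classified

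We first prove that completeness is exactly what is needed to induce $\rho$. We then give a way to generate $\mathcal N$ from one smooth connective and negation, and show that there is no other way among finite sets of piecewise affine and analytic connectives.

### 3.1 When Do the Expressions Induce the Bisimulation Metric?

Sufficiency follows from the familiar induction on modal depth (compare [2, 6]). We include the argument.

**Proposition 1.** *If $\Omega$ is complete, then on every MDP the family $\mathcal F_c(\Omega)$ induces $\rho$ and is a uniformly dense subset of $Lip(\rho)$.*

*Proof.* Nonexpansive connectives preserve $Lip(\rho)$, and by (1) so do the modalities. Thus $\mathcal F_c(\Omega)\subseteq Lip(\rho)$.

Suppose that a finite tuple $\mathbf f=(f_1,\dots,f_n)$ of expressions satisfies $\|\mathbf f(x)-\mathbf f(y)\|\ge\rho(x,y)-\varepsilon$ for all $x,y$. This holds for $\mathbf f=(\mathbf 0)$ and $\varepsilon=1$. For $g\in Lip(\rho)$, put
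$$h(z)=\min\Big(1,\ \inf_{y\in S}\big(g(y)+\|z-\mathbf f(y)\|\big)\Big).$$
Then $h\in\mathcal N$ and $g-\varepsilon\le h\circ\mathbf f\le g$.

Let $\delta>0$. By completeness and the Arzelà–Ascoli theorem, some finite set $\mathcal T$ of terms is $\delta$-dense in the $n$-ary members of $\mathcal N$. So for each $g\in Lip(\rho)$ there is $T\in\mathcal T$ with
$$g-\varepsilon-\delta\le T(\mathbf f)\le g+\delta.\tag{3}$$
Given $x,y$, choose $a$ attaining the maximum in (1), and order $x,y$ so that $r_a(x)\ge r_a(y)$. By (3),
$$\max_{T\in\mathcal T}\big(\langle a\rangle T(\mathbf f)(x)-\langle a\rangle T(\mathbf f)(y)\big)\ge\rho(x,y)-c(\varepsilon+2\delta).$$
The expressions $\langle a\rangle T(\mathbf f)$ therefore form a finite tuple with error $c(\varepsilon+2\delta)$. Iterating makes the error arbitrarily small, and (3) then gives density. ∎

The converse is harder, because a modality can supply operations that are absent from $[\Omega]$. We use MDPs on which it supplies only affine maps of one variable, and then show that these can be eliminated.

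Let $X\subseteq[0,1]^n$ be finite and contain $\bot=(0,\dots,0)$ and $\top=(1,\dots,1)$. The MDP $\mathcal M_X$ has state space $X$, actions $1,\dots,n$, and
$$r_i(x)=x_i,\qquad P_i(x)=(1-x_i)\delta_\bot+x_i\delta_\top.$$
The metric $\|x-y\|$ satisfies (1), so it equals $\rho$. Moreover, $\langle i\rangle g(x)=\ell(x_i)$, where $\ell$ is the affine map with
$$\ell(0)=c\,g(\bot),\qquad \ell(1)=1-c+c\,g(\top).\tag{4}$$

**Lemma 2.** *Suppose that $\mathcal F_c(\Omega)$ induces $\rho$ on every finite MDP. Then $\Omega\subseteq\mathcal N$. Furthermore, on each $\mathcal M_X$, every nonexpansive $h:X\to[0,1]$ that takes both values $0$ and $1$ is a limit of expressions.*

*Proof.* By (4), $\langle i\rangle\langle1\rangle^k\mathbf 0$ takes the value $(1-c^{k+1})x_i$ at $x$. For an $n$-ary $\omega\in\Omega$, the function $x\mapsto\omega((1-c^{k+1})x)$ is therefore an expression, and so is nonexpansive on $X$. Letting $k\to\infty$ and varying $X$ gives $\omega\in\mathcal N$.

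For the second claim, we make $h$ the essentially unique optimal test function for a pair of measures. Extend $h$ to the cube by (2). Since $h$ vanishes somewhere, $\hat h\le1$. The finitely many closed sets
$$C_x=\{z:\hat h(z)=h(x)+\|z-x\|\},\qquad x\in X,$$
cover the cube, and $x\in C_x$. Enlarge $X$ to a finite set $X'$ by adding a point from each nonempty intersection $C_x\cap C_y$. Put
$$E=\{(z,x)\in X'\times X:z\in C_x\}.$$
Because the cube is connected, the graph on $X'$ with edge set $E$ is connected.

Let $P$ and $Q$ be the first and second marginals of the uniform distribution on $E$, and let $D$ be the average of $\|z-x\|$ over $E$. For nonexpansive $g$, the number $P(g)-Q(g)$ is the average of $g(z)-g(x)$ over $E$. Its absolute value is at most $D$, and it equals $D$ for $g=\hat h$.

Add two states $s,t$ to $\mathcal M_{X'}$. Under every action, $s$ has reward $1$ and moves according to $P$, while $t$ has reward $0$ and moves according to $Q$. Then $\rho(s,t)=1-c+cD$. Every expression is a nonexpansive term applied to expressions of the form $\langle i\rangle g$. Hence the hypothesis gives
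$$\sup_{g\in\mathcal F_c(\Omega)}\big|1-c+c\,(P(g)-Q(g))\big|=1-c+cD.$$

As $1-c>0$, there are expressions $g_k$ with $P(g_k)-Q(g_k)\to D$. This forces $g_k(z)-g_k(x)\to\|z-x\|=\hat h(z)-\hat h(x)$ on every edge. By connectedness, the oscillation of $g_k-\hat h$ on $X'$ tends to $0$. This difference is nonnegative where $h=0$ and nonpositive where $h=1$, so it tends to $0$. Finally, the values of an expression on $X$ are not affected by the added states. ∎

Let $\mathcal L$ be the set of affine maps $[0,1]\to[0,1]$ of slope at least $-c$. It is compact and contains the constants. It also contains the maps in (4), whose slopes are at least $1-2c$. Every member other than the identity has slope of absolute value less than $1$.

A *relaxed term* is a function $T(\ell_1(x_{i_1}),\dots,\ell_m(x_{i_m}))$, where $T$ is an $\Omega$-term and each $\ell_j\in\mathcal L$.

**Lemma 3.** *Under the hypothesis of Lemma 2, the following hold.*

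1. *The connective $\min$ and all unary members of $\mathcal N$ are uniform limits of relaxed terms.*
2. *A subset of $[0,1]$ that contains $0$ and is closed under $\Omega$ and under $x\mapsto cx$ has supremum $1$.*

*Proof.* On $\mathcal M_X$, each expression agrees with a relaxed term. Relaxed terms are nonexpansive, so it suffices to approximate on finite grids. Let $\Gamma\subseteq[0,1]$ be finite with $0,1\in\Gamma$. For $\min$, apply Lemma 2 with $X=\Gamma^2$.

For a unary $h\in\mathcal N$, take $X=(\Gamma\times\{0\})\cup\{(0,1),(1,1)\}$. Prescribe the value $h(x)$ at $(x,0)$, the value $0$ at $(0,1)$ and the value $1$ at $(1,1)$. This function is nonexpansive. Apply Lemma 2 and set the second variable to $0$.

In particular, taking $h=1$ shows that $\sup_f f(\bot)=1$. Since $\langle i\rangle f(\bot)=cf(\bot)$, every set as in item 2 contains all the values $f(\bot)$. ∎

We now eliminate first the nonconstant affine maps and then the constants. Write $\Omega^+$ for $\Omega$ together with all constants.

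**Lemma 4.** *If $\Omega\subseteq\mathcal N$ satisfies item 1 of Lemma 3, then $\Omega^+$ is complete.*

*Proof.* Fix a finite nonempty $Y\subseteq[0,1]$. Let $U$ be the compact convex set of nonexpansive maps $Y\to[0,1]$. Let $V\subseteq U$ be the closure of the set of unary $\Omega^+$-terms restricted to $Y$. It contains the constants and the inclusion $\iota$. Define continuous functions on $U$ by
$$\Phi(f)=\min_{v\in V}\|f-v\|,\qquad\Psi(f)=\max_{\ell\in\mathcal L}\Phi(\ell\circ f).$$
We claim that $\delta=\max_U\Phi$ is zero. Suppose that it is positive.

Terms are nonexpansive and preserve $V$, so $\Phi(T(f_1,\dots,f_m))\le\max_j\Phi(f_j)$. It follows that, for $f,g\in U$,
$$|g(x)-g(y)|\le|f(x)-f(y)|\ \text{ for all }x,y\in Y\quad\Longrightarrow\quad\Phi(g)\le\Psi(f).\tag{5}$$
Indeed, by (2) such a $g$ equals $h\circ f$ for a unary $h\in\mathcal N$. By hypothesis it is then a limit of functions $T(\ell_1\circ f,\dots,\ell_m\circ f)$.

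The set $O=\{f\in U:\Psi(f)<\delta\}$ is open in $U$ and contains $0$. By (5), it does not contain $\iota$.

*We show that $\Phi=\delta$ on the boundary of $O$ in $U$.* If $f$ lies on this boundary, then $\Phi(\ell\circ f)=\delta$ for some $\ell\in\mathcal L$. Suppose that $\ell$ is not the identity, so that its slope $\theta$ has $|\theta|<1$. As $Y$ is finite, every $f'\in O$ close enough to $f$ satisfies
$$|\theta|\,|f(x)-f(y)|\le|f'(x)-f'(y)|\qquad\text{for all }x,y\in Y.$$
Then (5) gives $\Phi(\ell\circ f)\le\Psi(f')<\delta$, a contradiction. So $\ell$ is the identity and $\Phi(f)=\delta$.

*We construct a path from $0$ to $\iota$ on which $\Phi<\delta$.* Choose a relaxed term
$$T(\ell_1(x),\dots,\ell_m(x),\ell'_1(y),\dots,\ell'_{m'}(y))$$
within $\delta/2$ of $\min(x,y)$, and choose $v_j\in V$ within $\delta$ of $\ell_j\circ\iota$. For $y\in[0,1]$, put
$$\gamma_y=T(v_1,\dots,v_m,\ell'_1(y),\dots,\ell'_{m'}(y)).$$
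This is a continuous path in $V$, with $\|\gamma_0\|\le3\delta/2$ and $\|\gamma_1-\iota\|\le3\delta/2$. Extend it by the segments from $0$ to $\gamma_0$ and from $\gamma_1$ to $\iota$. Their endpoints lie in $V$, so $\Phi\le3\delta/4$ along the whole path.

The path must meet the boundary of $O$, a contradiction. Hence $V=U$. As $Y$ was arbitrary, $[\Omega^+]$ contains all unary members of $\mathcal N$. It therefore contains all relaxed terms, hence $\min$, and hence all of $\Omega_0$. Now apply Lemma 1. ∎

**Proposition 2.** *If $\mathcal F_c(\Omega)$ induces $\rho$ on every finite MDP, then $\Omega$ is complete.*

*Proof.* By Lemmas 2–4, $\Omega\subseteq\mathcal N$ and $\Omega^+$ is complete. Let $Z$ be the closure of the set of values of variable-free $\Omega$-terms. It contains $0$ and is closed under $\Omega$. It suffices to prove that $Z=[0,1]$.

A *gap* is a bounded component of $\mathbb R\setminus Z$. Let $2\eta$ be the greatest length of a gap, with $\eta=0$ if there is none. The points of $[0,1]$ within $\eta$ of $Z$ form a closed interval containing $0$. This interval is closed under $x\mapsto cx$ and, by nonexpansiveness, under $\Omega$. By item 2 of Lemma 3, it is $[0,1]$.

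It remains to exclude $\eta>0$. Let $(z-\eta,z+\eta)$ be a gap, and put $h(x)=x\oplus(z-\eta/2)$. Choose an $\Omega$-term $T$ and constants $q_j$ such that $T(x,q_1,\dots,q_m)$ is within $\eta/4$ of $h$. Choose $z_j\in Z$ within $\eta$ of $q_j$.

The point $z'=T(0,z_1,\dots,z_m)$ belongs to $Z$. It is within $\eta$ of both $T(0,q_1,\dots,q_m)$ and $T(\eta,q_1,\dots,q_m)$. So it is within $5\eta/4$ of both $h(0)=z-\eta/2$ and $h(\eta)=z+\eta/2$. Thus $|z'-z|\le3\eta/4$, and $z'$ lies in the gap, which is impossible. ∎

### 3.2 Parabolic Connectives

Call a connective *analytic* if it extends to a real-analytic function on a neighbourhood of the cube.

**Definition 5.** A binary analytic $\pi\in\mathcal N$ is *parabolic* if
$$\pi(x,x)=x\quad\text{and}\quad\partial_2\pi(x,x)=0\qquad\text{for all }x,$$
and $\pi$ is not the projection $(x,y)\mapsto x$.

An example is $x+(y-x)^3/3$. Its value lies between $x$ and $y$, and its partial derivatives are $1-(y-x)^2$ and $(y-x)^2$.

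The useful feature of a parabolic connective is that the iterates of $\pi(\cdot,x)$ approach $x$ at a rate asymptotically independent of the starting point. This classical phenomenon (see [10, Ch. 8]) lets us manufacture steps of a fixed length.

**Proposition 3.** *If $\pi$ is parabolic, then $\{\pi,\,1-x\}$ is complete.*

*Proof. Step 1: the shape of $\pi$.* Put $g(x,y)=\pi(x,y)-x$. Nonexpansiveness gives $\partial_1g+|\partial_2g|\le0$. Since $g$ is analytic and not zero,
$$g(x,x+t)=\alpha(x)t^p+O(|t|^{p+1})$$
uniformly in $x$, for some $p\ge2$ and some analytic $\alpha\not\equiv0$.

The function $g$ is nonincreasing in its first argument and vanishes on the diagonal. Thus $(y-x)g(x,y)\ge0$, so $p$ is odd and $\alpha\ge0$. Also
$$(\partial_1g+\partial_2g)(x,x+t)=\alpha'(x)t^p+O(|t|^{p+1})$$
is nonpositive for both signs of $t$ when $0<x<1$. Hence $\alpha$ is a positive constant, and
$$\pi(x,y)=x+\alpha(y-x)^p+O(|y-x|^{p+1}),\qquad p\ge3\text{ odd}.\tag{6}$$

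By (6) and monotonicity in the first argument, $g(x,y)$ has the strict sign of $y-x$. Moreover $|g(x,y)|=|\int_x^y\partial_2\pi(x,s)\,ds|<|y-x|$ for $x\ne y$, since the integrand is bounded by $1$ in absolute value and vanishes at $s=x$. So $\pi(x,y)$ lies strictly between $x$ and $y$ when $x\neq y$.

*Step 2: a step of almost constant length.* Fix $\delta\in(0,1)$. Define terms $u_0=y$ and $u_{k+1}=\pi(u_k,x)$, and put $t_k=|u_k-x|$. On the compact set $\{|x-y|\ge\delta\}$ the functions $t_k$ are continuous and positive. They decrease to $0$, because $x$ is the only fixed point of $\pi(\cdot,x)$. By Dini's theorem the convergence is uniform.

From (6) we get $t_{k+1}=t_k-\alpha t_k^p+O(t_k^{p+1})$, and therefore
$$t_{k+1}^{1-p}-t_k^{1-p}=\alpha(p-1)+O(t_k).$$
Summing shows that $t_k^{1-p}/k\to\alpha(p-1)$ uniformly on this set. Taking $k$ large, we obtain a term $u=u_k$ and a number $\eta\in(0,\delta]$ such that $u(x,y)$ always lies between $x$ and $y$, and
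$$(1-\delta)\eta\le|u(x,y)-x|\le(1+\delta)\eta\qquad\text{whenever }|x-y|\ge\delta.$$

*Step 3: steps of arbitrary length.* For $q\in(0,1]$, let $m_q(x,y)$ be the point of $[x-q,x+q]$ nearest to $y$. Put $x_0=x$, $x_{i+1}=u(x_i,y)$ and $n=\lceil q/\eta\rceil$. We claim that $|x_n-m_q(x,y)|\le3\delta$.

We treat $x\le y$, the other case being symmetric. Then the $x_i$ are nondecreasing and at most $y$, and $m_q(x,y)=\min(y,x+q)$.

If $y-x_i\ge\delta$ for all $i<n$, then $|x_n-x-q|\le\delta n\eta+\eta\le3\delta$, and the claim follows from $x_n\le y$. Otherwise take the first $i<n$ with $y-x_i<\delta$. Then $x_i\le x+(1+\delta)i\eta\le x+q+\delta$, so both $x_n$ and $\min(y,x+q)$ lie in $[y-2\delta,y]$.

As $\delta$ was arbitrary, $m_q$ is a uniform limit of terms.

*Step 4: shifts and maxima.* The constant $1$ is a term, and $x\oplus q=m_q(x,1)$. Put $v(x,y)=m_q(x,y)\oplus q$ and $y'=y\oplus q$. Then
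$$v(x,y)=\begin{cases}x&\text{if }x\ge y',\\ \min(y',x+2q)&\text{if }x<y'.\end{cases}$$
Iterating $v(\cdot,y)$ a total of $\lceil1/q\rceil$ times, starting at $x$, yields $\max(x,y')$. This is within $q$ of $\max(x,y)$. Hence $[\{\pi,1-x\}]$ contains $\Omega_0$, and Lemma 1 finishes the proof. ∎

### 3.3 The Obstruction: An Invariant Relation

Call a connective *piecewise affine* if the cube is a finite union of full-dimensional closed convex polytopes on each of which it is affine. An *instance* of a connective is a binary connective obtained by substituting one of $x$, $1-x$, $y$, $1-y$ for each argument.

**Proposition 4.** *Let $\Omega\subseteq\mathcal N$ be finite, and suppose that each member is either piecewise affine, or analytic with no parabolic instance. Let $q_0>0$. Then $\Omega$ is not complete, even after adding all constants and all shifts $x\oplus q$ with $q\ge q_0$.*

*Proof.* Rescale $[0,1]$ to $J=[-1,1]$, so that negation becomes $x\mapsto-x$. For $\lambda>0$ and $\beta\in(0,1)$, put
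$$\Lambda(s,t)=e^{\lambda\max(s,t)}+e^{-\lambda\min(s,t)},\qquad R=\{(s,t)\in\mathbb R^2:\Lambda(s,t)\le2e^{\lambda(1-\beta)}\}.$$
The set $R$ is closed and convex. It is invariant under $(s,t)\mapsto(t,s)$ and $(s,t)\mapsto(-s,-t)$. If it contains $(s,t)$ and $s\le s'\le t'\le t$, then it contains $(s',t')$.

We shall choose $\lambda$ and $\beta$ so that each of our connectives $\omega$ *preserves* $R$. This means that for $u,v\in J^n$ with $(u_i,v_i)\in R$ for all $i$, we have $(\omega(u),\omega(v))\in R$. All uniform limits of terms then preserve $R$ as well. But the truncated shift by $\beta$ sends $(-1+\beta,1-\beta)\in R$ to $(-1+2\beta,1)$, where $\Lambda=2e^{\lambda(1-\beta)}\cosh(\lambda\beta)$. This pair is outside $R$, so the proposition will follow.

Suppose that $u,v$ violate preservation, with $\omega(u)\le\omega(v)$. On $J^2$, the function $\Lambda$ attains its maximum $2e^\lambda$ only at $\pm(1,-1)$. So for any $\lambda$ and any $\tau>0$, a small enough $\beta$ ensures that
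$$\omega(u)<-1+\tau,\qquad\omega(v)>1-\tau.\tag{7}$$
For $\tau<\min(1,q_0)$, this rules out all the added constants and shifts. Since $\Omega$ is finite, it remains to reach a contradiction for each $\omega\in\Omega$, for all large $\lambda$ and all $\tau$ sufficiently small depending on $\lambda$. This is immediate if $\omega$ is not onto $J$, so assume that it is onto.

*Piecewise affine connectives.* Some affine piece $\ell$ of $\omega$ satisfies $\ell(u)\le\omega(u)$ and $\ell(v)\ge\omega(v)$. This fact is familiar from max–min representations [11]. To see it, note that
$$\varphi(t)=\omega(u+t(v-u))-(1-t)\omega(u)-t\omega(v)$$
is piecewise affine and vanishes at $0$ and $1$. Hence it is nondecreasing on one of its pieces that contains a zero: take the first piece, or else the one on which it first returns to zero. The corresponding $\ell$ is as required.

Write $\ell(x)=b+\sum_iw_ix_i$, where $\sum_i|w_i|\le1$. By (7), $|b|<\tau$. There are finitely many pieces, so $b=0$ for small $\tau$. Then $(\ell(u),\ell(v))=\sum_iw_i(u_i,v_i)$ belongs to $R$, and so does $(\omega(u),\omega(v))$, a contradiction.

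*Analytic connectives.* For a nonempty set $I$ of coordinates, let $\mathbf 1_I$ be its indicator vector. Let $\Sigma_I$ be the set of points of $J^n$ whose coordinates in $I$ have a common value. Call $I$ *decisive* if $\omega$ equals that common value on $\Sigma_I$. We need two facts.

(a) *Suppose that $\omega(u^*)=-1$ and $\omega(v^*)=1$. Let $I=\{i:|u_i^*-v_i^*|=2\}$, and suppose that $v_i^*=1$ for $i\in I$. Then $I$ is decisive.*

By nonexpansiveness, $I$ is nonempty. Let $x\in\Sigma_I$ be close to $(u^*+v^*)/2$, with common value $t$. Then $\|x-u^*\|=1+t$ and $\|x-v^*\|=1-t$, which forces $\omega(x)=t$. By analyticity this holds throughout $\Sigma_I$.

(b) *If $I$ is decisive, then $\nabla\omega$ is constant on $\Sigma_I$.*

The function $\kappa=1-\sum_{i\in I}\partial_i\omega$ is nonnegative on $J^n$ and vanishes on $\Sigma_I$. So $\nabla\kappa=0$ at the points of $\Sigma_I$ interior to $J^n$. For $j\notin I$ we have $|\partial_j\omega|\le\kappa$, so $\nabla\partial_j\omega=0$ at these points too. By symmetry of the Hessian, $\nabla\omega$ has derivative zero there along $\mathbf 1_I$ and along each coordinate outside $I$. These directions span $\Sigma_I$, which proves (b).

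Changing the signs of some arguments of $\omega$ affects neither the hypothesis nor preservation of $R$. As $\omega$ is onto, we may therefore assume by (a) that $\omega(t,\dots,t)=t$. By (b), the gradient has a constant value $w$ on the diagonal. Since $\sum_iw_i=1\ge\sum_i|w_i|$, the vector $w$ is a probability vector.

Let $I=\{i:w_i>0\}$. The instance with $x$ in the positions of $I$ and $y$ elsewhere satisfies both equations of Definition 5. It is not parabolic, so it is the projection. In particular $\omega(\pm\mathbf 1_I)=\pm1$. By (a) and (b), $I$ is decisive and $\nabla\omega=w$ on $\Sigma_I$.

Put $\bar x=\sum_iw_ix_i$ and $\sigma(x)^2=\sum_iw_i(x_i-\bar x)^2$. Apply Taylor's theorem at the point obtained from $x$ by replacing its coordinates in $I$ with $\bar x$. For a constant $C$ depending only on $\omega$, this gives
$$|\omega(x)-\bar x|\le C\sigma(x)^2.$$
On the other hand, for fixed $\lambda$,
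$$\lambda^{-1}\log\sum_iw_ie^{\pm\lambda x_i}=\pm\bar x+\tfrac{\lambda}{2}\sigma(x)^2+O(\sigma(x)^3).$$
So if $\lambda>2C$ and $\sigma(x)$ is small enough, then
$$e^{\pm\lambda\omega(x)}\le\sum_iw_ie^{\pm\lambda x_i}.\tag{8}$$

If $\omega(x)=1$, then $\omega$ increases by $2$ along the segment from $(-1,\dots,-1)$ to $x$. By nonexpansiveness it does so at a constant rate. Differentiating at the initial point gives $\bar x+1=2$, so $\sigma(x)=0$. Likewise $\sigma(x)=0$ if $\omega(x)=-1$.

By compactness and (7), inequality (8) therefore applies to both $u$ and $v$ when $\tau$ is small. Thus
$$\Lambda(\omega(u),\omega(v))\le\sum_iw_i\big(e^{\lambda v_i}+e^{-\lambda u_i}\big)\le\sum_iw_i\Lambda(u_i,v_i)\le2e^{\lambda(1-\beta)},$$
a contradiction. ∎

### 3.4 The Classification

By analogy with Sheffer's stroke in Boolean logic [12], define
$$x\uparrow y=1-x+\tfrac13(x-y)^3.$$
We can now state the main result.

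**Theorem 3.** *Let $c\in(0,1)$ and let $\Omega$ be any set of connectives. The following are equivalent.*

1. *$\mathcal F_c(\Omega)$ induces $\rho$ on every finite MDP.*
2. *On every MDP, $\mathcal F_c(\Omega)$ is a uniformly dense subset of $Lip(\rho)$, and every $\mathcal G$ with $\mathcal F_c(\Omega)\subseteq\mathcal G\subseteq Lip(\rho)$ induces $\rho$ on states and $\mathfrak K(\rho)$ on probability measures.*
3. *$\Omega$ is complete.*
4. *$\Omega\subseteq\mathcal N$, and $\uparrow$ is a uniform limit of $\Omega$-terms.*

*Suppose in addition that $\Omega$ is finite, contains $1-x$, and consists of piecewise affine and analytic connectives. Then these conditions are also equivalent to the following.*

5. *$\Omega\subseteq\mathcal N$, and some analytic member of $\Omega$ has a parabolic instance.*

*Proof.* Proposition 2 gives $1\Rightarrow3$, Proposition 1 gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. Since $\uparrow$ is nonexpansive, $3\Rightarrow4$. For $4\Rightarrow3$, observe that $x\uparrow x=1-x$ and that $1-(x\uparrow y)=x+(y-x)^3/3$ is parabolic, so Proposition 3 applies. Under the additional hypothesis, Proposition 3 gives $5\Rightarrow3$ and Proposition 4 gives $3\Rightarrow5$. ∎

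Theorem 2 is the case $\Omega=\Omega_0$ of the implication $3\Rightarrow2$. The criterion does not depend on $c$. The search for a parabolic instance in condition 5 involves only $4^n$ substitutions for each $n$-ary connective.

**Corollary 1.** *For every $c\in(0,1)$, the following hold.*

1. *The grammar $f::=\mathbf 0\mid\langle a\rangle f\mid f\uparrow f$ induces $\rho$ on every MDP.*
2. *Let $\Omega$ consist of arbitrary constants and finitely many other connectives, each piecewise affine or a polynomial of degree at most two. Then $\mathcal F_c(\Omega)$ fails to induce $\rho$ on some finite MDP. The same holds for every set of connectives of arity at most one.*
3. *For $\Omega\subseteq\Omega_0$, the family $\mathcal F_c(\Omega)$ induces $\rho$ on every MDP if and only if $\Omega$ contains $1-x$, $\max$, and shifts $x\oplus q$ with arbitrarily small $q>0$. In particular, no such subset is minimal.*

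*Proof.* Item 1 follows from condition 4. By (6), a polynomial of degree at most two has no parabolic instance, so Proposition 4 gives the first part of item 2. Terms over connectives of arity at most one depend on at most one variable, and so cannot approximate $\max$.

In item 3, this last observation shows that $\max$ is needed. Without $1-x$, all terms are monotone. Arbitrarily small shifts are needed by Proposition 4. Conversely, iterates of arbitrarily small shifts approximate every shift, so Lemma 1 applies. ∎

*Remark 1.* Modalities are nonexpansive for the uniform norm. By induction on expressions, any two complete sets therefore yield families with the same uniform closure, whatever the state space and action set. Hence the extension to analytic spaces and countably many actions in [5] remains valid with $\uparrow$, or any other complete set, in place of the usual connectives.

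## 4 Estimating Bisimulation

Proposition 2 of [4] estimates $\rho(x,y)$ by $\max_i|f_i(x)-f_i(y)|$ for randomly drawn functions $f_i$, and leaves the sample complexity open. We determine how many functions are needed for a guarantee that is independent of the size of the MDP.

Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. We use the bounded differences inequality [13]: if $G$ is a function of $m$ independent random variables, and changing one of them changes $G$ by at most $b$, then for $t>0$,
$$\Pr(G-\mathbb EG\ge t)\le\exp\big(-2t^2/(mb^2)\big).\tag{9}$$

**Theorem 4.** *Fix $c$ and $A$. There is an integer $C$ such that the following hold for all sufficiently small $\varepsilon>0$, with $n=\lfloor\log_{1/c}(1/\varepsilon)\rfloor$.*

1. *For every complete $\Omega$, there is $\mathcal G\subseteq\mathcal F_c(\Omega)$ with $|\mathcal G|\le\mathrm{tow}(n+C)$ such that $\mathcal G(x,y)\ge\rho(x,y)-\varepsilon$ for all states $x,y$ of every MDP with action set $A$.*
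2. *There is a finite MDP with action set $A$ that has the following property. Let $f_1,\dots,f_N$ be random members of $Lip(\rho)$, with any joint distribution. If*
$$\Pr\Big(\max_i|f_i(x)-f_i(y)|\ge\rho(x,y)-\varepsilon\Big)\ge\tfrac12$$
*for each pair of states $x,y$, then $N\ge\mathrm{tow}(n-C)$.*

*Proof. Upper bound.* For states $x,y$ of possibly different MDPs with action set $A$, put $d(x,y)=\sup_{f\in\mathcal F_c(\Omega)}|f(x)-f(y)|$. Within one MDP, $d=\rho$ by Theorem 3. The supremum may be restricted to expressions $\langle a\rangle f$.

We assign measurably to each state a *$k$-type*, taken from a set of $M_k$ elements that does not depend on the MDP. States of equal $k$-type will satisfy $d\le\varepsilon_k$. Start with $M_0=1$ and $\varepsilon_0=1$.

Let $K_k=\lceil(2/c)^{k+1}\rceil$. The $(k+1)$-type of $x$ records, for each $a$, the reward $r_a(x)$ and the $P_a(x)$-probability of each $k$-type, all rounded down to multiples of $1/(K_kM_k)$.

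For each expression $f$ there is a $[0,1]$-valued function $\phi$ of the $k$-type with $0\le f-\phi\le\varepsilon_k$ in all MDPs. So for $x,y$ of equal $(k+1)$-type,
$$|\langle a\rangle f(x)-\langle a\rangle f(y)|\le\frac{1-c}{K_k}+c\Big(\varepsilon_k+\frac1{K_k}\Big).$$
We may therefore take $\varepsilon_{k+1}=c\varepsilon_k+1/K_k$, which gives $\varepsilon_k\le2c^k$.

For some $B\ge1$ depending only on $c$ and $A$, we have
$$M_{k+1}\le(K_kM_k+1)^{|A|(M_k+1)}\le2^{Y_k},\qquad\text{where }Y_k=B(k+1)M_k^2.$$
Then $8Y_{k+1}\le16Y_k4^{Y_k}\le2^{8Y_k}$, so $M_k^2\le\mathrm{tow}(k+O(1))$.

Take $k=n+O(1)$ with $8c^k\le\varepsilon/2$, and choose a representative of each $k$-type that occurs. For each pair of representatives, put into $\mathcal G$ an expression that attains their distance $d$ up to $\varepsilon/2$. Then $|\mathcal G|\le M_k^2$, and the error on any pair of states is at most $4\varepsilon_k+\varepsilon/2\le\varepsilon$.

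*Lower bound.* All actions will behave alike. Suppose that we have $M$ states at mutual distances at least $\delta$, and let $2\le q\le M$. Put $m=\lfloor M/q\rfloor$, and label $mq$ of these states as $x_{ij}$ with $1\le i\le m$ and $1\le j\le q$.

For each word $w\in\{1,\dots,q\}^m$, add a state $s_w$ of reward $0$ that moves to $x_{i,w_i}$ with $i$ uniformly distributed. If $w$ and $w'$ differ in a fraction $\theta$ of their positions, then
$$c\delta\theta\le\rho(s_w,s_{w'})\le c\theta.\tag{10}$$
The upper bound holds because test functions take values in $[0,1]$. For the lower bound, test with the $\rho$-distance to the set of successors of $s_{w'}$.

By (9), the fraction of words that agree with a given word in more than $2m/q$ positions is at most $\exp(-2m/q^2)$. For $q>2$, greedy selection thus yields at least $\exp(2m/q^2)\ge\exp(M/q^3)$ states at mutual distances at least $c\delta(1-2/q)$.

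Start with $2^{14}$ absorbing states whose rewards are $j2^{-14}$ for $0\le j<2^{14}$. By (1), their distances equal their reward differences. Apply the construction repeatedly, with $q_k=2^{k+3}$ at stage $k\ge0$.

Write the number of selected states after $k$ stages as $q_k^3t_k$. Then $t_0=32$ and $t_{k+1}\ge e^{t_k}2^{-3k-12}$. Since $e/2>2^{0.4}$, induction gives $t_k\ge32\cdot2^k$ and $t_{k+1}\ge2^{t_k}$. Also $\prod_k(1-2/q_k)\ge1/2$. So after $k$ stages we have at least $\mathrm{tow}(k)$ states at mutual distances at least $2^{-15}c^k$.

Let $k$ be the largest integer with $2^{-15}c^{k+1}\ge2\varepsilon$. Then $k=n-O(1)$ and $\varepsilon>2^{-16}c^{k+2}$. After $k$ stages, apply the construction once more with $q=2$, keeping all words. If $\bar w$ is the complement of $w$, then $\rho(s_w,s_{\bar w})\ge2\varepsilon$ by (10).

Fix $f\in Lip(\rho)$ and let $w$ be uniformly distributed. The variable $f(s_w)-f(s_{\bar w})$ has mean zero. By (10), changing one letter changes it by at most $2/m$. By (9), its absolute value reaches $\varepsilon$ with probability at most $2\exp(-m\varepsilon^2/2)$.

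Now draw $w$ independently of $f_1,\dots,f_N$. The hypothesis and a union bound give
$$N\ge\tfrac14\exp(m\varepsilon^2/2).$$
Here $m\ge\lfloor\mathrm{tow}(k)/2\rfloor$, while $1/\varepsilon$ is only exponential in $k$. Hence $N\ge\mathrm{tow}(k)$ for small $\varepsilon$. ∎

Item 2 includes deterministic families, so item 1 is optimal up to the value of $C$. The MDP in item 2 is very large, and the theorem leaves room for much better bounds in terms of the size or regularity of a given model.

## 5 Conclusions

The logical characterization of the bisimulation metric holds for exactly the complete sets of connectives. Among finite sets of nonexpansive piecewise affine and analytic connectives with negation, completeness is equivalent to the presence of a parabolic instance. Thus the grammar of [4] has no adequate finite part, although one cubic connective can replace all of its connectives. No choice of grammar or sampling distribution gives an elementary, model-independent bound on the number of expressions needed.

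### 5.1 Related Work

The closest results are [4] and its extension [5], whose signatures may contain further nonexpansive connectives in addition to the standard ones. The frameworks of [6, 7, 8] derive expressivity from approximation properties of Stone–Weierstrass type, and Proposition 1 is an argument of that kind. To our knowledge, its converse (Proposition 2), the finite criterion (Propositions 3 and 4) and Theorem 4 are new. Rady and van Breugel [14] and Turkenburg et al. [15] construct formulas that witness the distance between given states of a given labelled Markov chain. Theorem 4 concerns families chosen before the pair of states is known.

Proving incompleteness by an invariant relation is the standard method of clone theory [16]. Density in the nonexpansive maps is also studied for Lipschitz neural networks, for example in [17, 18]. Those architectures have real parameters and so correspond to infinite sets of connectives. The proof of Theorem 4 iterates the known exponential growth of metric entropy on passing from a space to its probability measures (see [19]), using Gilbert's greedy codes [20] to keep the accumulated loss in separation bounded.

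### 5.2 Future Work

Proposition 2 uses arbitrarily many actions to show that the connectives are nonexpansive, and two actions for the remainder. We do not know whether more sets of nonexpansive connectives suffice when there is only one action. It would also be useful to extend the finite test to piecewise analytic connectives, and to sets without negation. Finally, Theorem 4 suggests looking for structural assumptions on an MDP under which a small family of expressions is enough.
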